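# The Price of Merging Without Negation in Dynamic Possibilistic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every formula of Boldrin and Sossai's Dynamic Possibilistic Logic reduces to an ordinary possibilistic base. Their rule for the merging connective $\otimes$ introduces negations, which can always be avoided when the formula itself has none. We ask what avoiding them costs, if bases are written without abbreviations and all constants are multiples of $1/N$. Our first result is a negation-free formula of length polylogarithmic in $N$ which is equivalent to one short weighted formula, but whose negation-free bases all have length $N^{\Omega(1)}$. Our second result shows that this is close to the worst case: for $N\ge4$, every negation-free formula of length $n$ has a negation-free base of length $(nN)^{O(\log\log N)}$. Both bounds extend to the predicative system.

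## 1 INTRODUCTION

Two kinds of syntactic rules have been proposed for merging possibilistic information with the Łukasiewicz product. Rules of the first kind combine the statements of the sources by conjunction and disjunction only [Benferhat, Dubois and Prade 97]. Write $\alpha\to L$ for "$L$ is necessary at least to degree $\alpha$", $\oplus$ for disjunction and ⅋ for the truncated sum. Such a rule turns $(\alpha\to L)\otimes(\beta\to L')$ into

$$(\alpha\to L)\ \&\ (\beta\to L')\ \&\ ((\alpha\,⅋\,\beta)\to(L\oplus L')).$$

The second kind is represented by the rule $\otimes$red of Dynamic Possibilistic Logic, DPL [Boldrin and Sossai 95], which gives instead

$$(\alpha\to(L'\to L))\ \&\ (\beta\to(L\to L'))\ \&\ ((\alpha\,⅋\,\beta)\to(L\oplus L')).$$

The two outputs are equivalent, but in the second one each statement also occurs negatively. Boldrin and Sossai regard the reduction of a formula to a base as the actual process of merging, so it is natural to ask whether negation is of any use to that process. Can negation-free evidence always be merged into a negation-free base which is not much longer than the best base?

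We show that it cannot: the loss can be exponential, already after two rounds of merging with one expansion between them. The cause is not the number of certainty levels in the result, since in our example the result has a single level. The bound concerns the output itself, so it holds however the rules of the first kind are ordered or simplified.

A second question is how large the loss can be on a finite scale with $N$ steps. Balancing a formula of length $n$ and translating one connective at a time gives bases of length $(nN)^{O(\log N)}$. We lower the exponent to $O(\log\log N)$, while our example shows that a single level may need length $N^{\Omega(1)}$.

Both results compare monotone Boolean formulae with formulae over $\min$, $\max$ and $+$, and the closest earlier work is in circuit complexity. A threshold of one sum with nonnegative weights has monotone formulae of length $n^{O(\log n)}$ [Beimel and Weinreb 06]. At the other extreme, formulae whose gates are arbitrary nondecreasing real functions are exponentially shorter than monotone Boolean formulae on an explicit family [de Rezende et al. 20]. That separation has a better exponent than ours, but it places no further restriction on the gates. Ours needs only a sum of maxima of binary numbers, with every variable read once. We know of no earlier superpolynomial bound for sums and maxima.

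The propositional results are stated in par. 2 and extended to quantifiers in par. 3. Proofs, with the origins of their techniques, are collected in par. 4.

## 2 THE PROPOSITIONAL CASE

### 2.1 THE POSITIVE FRAGMENT

The language of DPL has atoms and a constant for each $\alpha\in[0,1]$. A formula $A$ determines a possibility distribution $U(A)$ on the classical valuations. At a valuation, atoms have value 0 or 1, constants denote themselves, and the connectives act as follows:

| $\neg a$ | $a\,\&\,b$ | $a\oplus b$ | $a\otimes b$ | $a\,⅋\,b$ |
|---|---|---|---|---|
| $1-a$ | $\min(a,b)$ | $\max(a,b)$ | $\max(0,a+b-1)$ | $\min(1,a+b)$ |

The implication $A\to B$ is $\neg A\,⅋\,B$. We write $A\equiv B$ when $U(A)=U(B)$; by theorem 5 of [Boldrin and Sossai 95], this is provable equivalence. A formula is *classical* if it has no constants other than 0 and 1. The *length* of a formula is its number of occurrences of atoms and constants. Logarithms are in base 2.

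**Def. 1** *A formula is positive if it is built from atoms and constants by $\&$, $\oplus$, $\otimes$ and ⅋, where $\alpha\to A$ is read as $(1-\alpha)\,⅋\,A$. It is monotone if it is built from atoms, 0 and 1 by $\&$ and $\oplus$. It has scale $N$ if its constants are multiples of $1/N$. Its alternation depth is its depth when each connective may take any number of arguments.*

Plain *depth* always refers to binary connectives.

**Def. 2** *A positive base is a formula $\&_{i}(\alpha_i\to L_i)$ in which every $L_i$ is monotone. For a positive formula $A$:*

1. *$\mathrm{pos}(A)$ is the least length of a positive base equivalent to $A$;*
2. *the cut of $A$ at $\gamma\in[0,1)$ is the Boolean function which is true where $U(A)>\gamma$;*
3. *$\mu(A)$ is the least number such that every cut of $A$ has a monotone formula of at most that length.*

If $U(A)$ takes $k$ values, then

$$\mu(A)\le \mathrm{pos}(A)\le k\,(\mu(A)+1).\tag{1}$$

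In fact, the cut of a base at $\gamma$ is the conjunction of the $L_i$ with $1-\alpha_i\le\gamma$. Conversely, if $L_\gamma$ defines the cut at $\gamma$, then $A\equiv\&_\gamma((1-\gamma)\to L_\gamma)$, where $\gamma$ ranges over the values of $U(A)$ below 1. (If there are none, take $1\to1$.) The factor $k$ is an obvious cause of length, present with or without negation. The quantity $\mu(A)$ measures the remaining cost.

### 2.2 THE LENGTH OF POSITIVE BASES

**Theorem 1** *For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that, for all sufficiently large $N$, some positive formula $A$ of scale $N$, alternation depth 5 and length $n=O((\log N)^{4+\varepsilon})$ has these properties:*

1. *$A\equiv(\frac1N\to L)$ for a classical formula $L$ of length $n^{O(1)}$;*
2. *$\mu(A)\ge N^\delta$, and hence $\mathrm{pos}(A)\ge 2^{\Omega(n^{1/(4+\varepsilon)})}$.*

For suitable $K$, $m$, $M$ and $\theta=\frac K2(2^M-1)\le N$, the formula is

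$$A=\ \frac1N\to\Big(\frac\theta N\otimes\bigotimes_{i=1}^{K}\ \mathop{\&}_{t=1}^{m}\ \bigotimes_{j=0}^{M-1}\Big(\frac{2^j}{N}\to p_{itj}\Big)\Big),\tag{2}$$

where the atoms $p_{itj}$ are distinct. Elementary tokens are merged into reports, each of $K$ sources conjoins $m$ reports, and the sources are merged.

**Theorem 2** *Let $A$ be a positive formula of length $n$ and scale $N\ge4$.*

1. *Every cut of $A$ has a monotone formula of depth $O(\log(nN)\log\log N)$. Hence $\mathrm{pos}(A)\le(nN)^{O(\log\log N)}$.*
2. *If $A$ has alternation depth $d\ge1$, then $\mathrm{pos}(A)\le(nN)^{O(d)}$.*

The exponential growth is not peculiar to the Łukasiewicz product.

**Theorem 3** *Let $*$ be a continuous T-norm, and consider formulae built from atoms and real constants by $\&$, $\oplus$ and $*$. If $*$ is the minimum, $\mu(A)$ is at most the length of $A$. Otherwise, for every $\varepsilon\in(0,1]$, there are such formulae of arbitrarily large length $n$ with $\mu(A)\ge2^{\Omega(n^{1/(4+\varepsilon)})}$.*

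Notes:

1. Part 2 of theorem 2 is an easy consequence of known results. It shows that, at bounded alternation depth, theorem 1 is optimal in $N$ up to the value of $\delta$. We do not know whether the factor $\log\log N$ in part 1 is necessary, nor whether $1/4$ is the best exponent in terms of $n$.

2. A single round of merging cannot give theorem 1. If $\alpha_1\ge\dots\ge\alpha_k\ge\alpha_{k+1}=0$ and $x_i=1-p_i$, then $1-U(\&_{i\le k}(\alpha_i\to p_i))$ equals $\sum_i(\alpha_i-\alpha_{i+1})(x_1\vee\dots\vee x_i)$. A cut of a $\otimes$-product of such bases is therefore dual to a weighted threshold of disjunctions. By [Beimel and Weinreb 06], it has a monotone formula of length $n^{O(\log n)}$.

3. The short formula $L$ in theorem 1 uses negation to do binary arithmetic. We do not claim that iterating $\otimes$red finds it.

## 3 THE PREDICATIVE CASE

In the predicative system DPL\*, worlds are first order structures, and $\forall$ and $\exists$ denote infimum and supremum. We extend Defs. 1 and 2 to closed formulae by admitting both quantifiers in positive and in monotone formulae. Length now counts atomic formulae, truth constants and quantifiers.

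**Theorem 4** *A closed positive formula of DPL\* of length $n$ and scale $N\ge4$ has an equivalent positive base of length $(nN)^{O(\log\log N)}$. The lower bound of theorem 1 remains valid when the base may contain quantifiers.*

## 4 PROOFS OF THEOREMS

We begin with the lower bound. Fix $\varepsilon\in(0,1]$, let $D$ be a sufficiently large integer, and put

$$K=4D,\quad M=\lceil 40D/\varepsilon\rceil,\quad \kappa=400M^2,\quad m=\lceil\kappa D^\varepsilon\rceil,\quad R=3Km.$$

Write $[k]=\{1,\dots,k\}$ and $\theta=\frac K2(2^M-1)$. For Boolean variables $x_{itj}$ let

$$F(x)=\sum_{i\in[K]}\ \max_{t\in[m]}\ \sum_{j=0}^{M-1}2^jx_{itj}.$$

A *table* is a function $T:[K]\times[m]\to\{0,\dots,M-1\}$; its arguments are called *cells*. The *density* of a subset of a finite set is its relative size. A nonempty $X\subseteq[m]^K$ is *$r$-spread outside $I$* if, for all $J\subseteq[K]\setminus I$ and $u\in[m]^J$, at most a fraction $r^{-|J|}$ of the $z\in X$ satisfy $z|_J=u$.

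We quote the following lemma of [Rao 20], with the constant given by theorem 3 and lemma 10 of [Bell 23].

**Lemma 1** *Consider a nonempty finite family of sets of size $\ell\ge2$, such that every set $Z$ is contained in at most a fraction $r^{-|Z|}$ of its members. Let $0<\eta<1$ and $48\log(\ell/\eta)/r\le p\le1$. A random set which contains each point independently with probability $p$ includes a member of the family with probability greater than $1-\eta$.*

The next lemma adapts an argument of [Lovett et al. 22] to tables with many values. The partition in its proof comes from [Göös, Pitassi and Watson 17].

**Lemma 2** *Let $I\subseteq[K]$ with $|I|\le D$. Let $X\subseteq[m]^K$ be constant on $I$ and $\kappa/2$-spread outside $I$, and let $Y$ be a set of tables of density greater than $2^{1-M}$. Then there are $J\subseteq[K]\setminus I$, $u\in[m]^J$ and $X'\subseteq X$ such that:*

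1. *$z|_J=u$ for all $z\in X'$, and $X'$ is $\kappa$-spread outside $I\cup J$;*
2. *$|X'|\ge\kappa^{-|J|}|X|/2$;*
3. *for every $\tau\in\{0,\dots,M-1\}^J$, at least a fraction $R^{-|J|}$ of the $T\in Y$ satisfy $T(i,u_i)=\tau_i$ for all $i\in J$.*

**Proof** Start with $Z=X$ and repeat the following while $|Z|\ge|X|/2$. Choose a maximal $J\subseteq[K]\setminus I$, possibly empty, for which some $u$ satisfies

$$|\{z\in Z:z|_J=u\}|\ge\kappa^{-|J|}|Z|,$$

and remove this piece from $Z$. Every piece satisfies 2, and satisfies 1 by the maximality of $J$.

Suppose that 3 fails for every piece. For each pair $(J,u)$ which occurs, choose one $\tau$ witnessing the failure; necessarily $J\ne\emptyset$. Call $(J,u,\tau)$ a *pattern*, and say that $T$ *matches* it if $T(i,u_i)=\tau_i$ on $J$. There are at most $(Km)^k$ patterns with $|J|=k$. The fraction of $Y$ matching some pattern is thus at most $\sum_{k\ge1}(Km/R)^k=1/2$. So a uniformly random table matches no pattern with probability greater than $2^{-M}$.

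On the other hand, the pieces cover more than half of $X$, so their union is $\kappa/4$-spread outside $I$. Apply lemma 1 to the sets $\{(i,z_i):i\notin I\}$, for $z$ in this union, with $p=1/M$ and $\eta=2^{-M}$. This is allowed because $48\log(K2^M)\le96M\le\kappa/(4M)$. With probability greater than $1-2^{-M}$, the random set includes all the cells of some pattern.

To compare the two experiments, let each cell work independently in one of two modes. In the first mode it accepts all values with probability $1/M$, and none otherwise. In the second it accepts exactly one value, chosen uniformly. Success means that, for some pattern, all its cells accept the required values.

Switch one cell from the first mode to the second, fixing the outcomes of the others. If a pattern not involving this cell succeeds, nothing changes. Otherwise let $V$ be the set of values required at this cell by the patterns whose other cells accept. The probability of success changes from $\min(1,|V|)/M$ to $|V|/M$, so it does not decrease. After switching all cells, we find that a uniform table matches a pattern with probability greater than $1-2^{-M}$, a contradiction. □

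The next proof combines the adversary of [Raz and McKenzie 99] with a device used for equality problems [Edmonds et al. 01], [Loff and Mukhopadhyay 19]: true and false inputs are kept equal on a shrinking set of coordinates. Here these coordinates are the leading digits of $K$ numbers. Whenever the formula concentrates on one summand, we spend some digits to make that summand larger in the false input than in the true one.

**Lemma 3** *Every monotone formula for the condition $F(x)\ge\theta$ has depth greater than $D$.*

**Proof** *The inputs.* A *matrix* is a 0/1 array with rows $[K]$, columns $0,\dots,M-1$, and exactly $K/2$ ones in each column. Read as binary numbers, its rows add up to $\theta$.

For a matrix $a$ and $z\in[m]^K$, let $x(a,z)_{itj}$ be $a_{ij}$ if $t=z_i$, and 0 otherwise. Then $F(x(a,z))=\theta$.

For a matrix $b$ and a table $T$, define $y(b,T)$ as follows. Given $(i,t)$, let $\tau=T(i,t)$. If $b_{i\tau}=0$, all the bits $y(b,T)_{itj}$ are 0. If $b_{i\tau}=1$, put

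$$y(b,T)_{itj}=\begin{cases}b_{ij}&j>\tau\\0&j=\tau\\1&j<\tau.\end{cases}$$

The number written at $(i,t)$ is either zero or strictly less than row $i$ of $b$. Hence $F(y(b,T))<\theta$.

*The positions.* Suppose that a monotone formula of depth at most $D$ exists. We walk from its root to a leaf. A position of the walk consists of:

- a subformula $\Phi$ and a column index $h$;
- a set $I$ of *settled* rows, and for each $i\in I$ an index $u_i\in[m]$, a column $\tau_i<h$ and bits $\sigma_{ij}$ for $j>\tau_i$;
- a nonempty $S\subseteq\Omega$, where $\Omega$ is the set of arrays on columns $h,\dots,M-1$ which have $K/2$ ones per column and agree with $\sigma$ on the settled rows;
- for each $s\in S$, a *true side* $(a^s,X_s)$ and a *false side* $(b^s,Y_s)$.

Both $a^s$ and $b^s$ are matrices which extend $s$ and have entry $\sigma_{ij}$ whenever $i\in I$ and $j>\tau_i$. The sides also satisfy these conditions:

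**(T)** $\Phi$ is true on $x(a^s,z)$ for all $z\in X_s$. For $i\in I$ we have $a^s_{i\tau_i}=0$, and $z_i=u_i$ on $X_s$. The set $X_s$ is $\kappa$-spread outside $I$.

**(F)** $\Phi$ is false on $y(b^s,T)$ for all $T\in Y_s$. For $i\in I$ we have $b^s_{i\tau_i}=1$, and $T(i,u_i)=\tau_i$ on $Y_s$.

After $c$ steps, with $q=|I|$, we require

$$|X_s|\ge4^{-c}\kappa^{-q}m^K,\qquad \text{density}(Y_s)\ge2^{-c}R^{-q},\qquad \frac{|S|}{|\Omega|}\ge3^{-c}(6R)^{-q}\Big(\frac54\Big)^{h-q}.\tag{3}$$

Initially $h=0$, $I=\emptyset$, $S=\Omega$ and $a^s=b^s=s$, while $X_s$ and $Y_s$ contain all vectors and all tables.

Let $c\le D$. Since $|X_s|\le m^{K-q}$, the first inequality in (3) gives $D^{\varepsilon q}\le4^D$. For large $D$ we have $6R\le D^5$, and so

$$q\le\frac{2D}{\varepsilon\log D}\le D,\qquad (6R)^q\le2^{10D/\varepsilon}.\tag{4}$$

The second inequality then gives density at least $2^{-11D/\varepsilon}>2^{2-M}$. The third, with $|S|\le|\Omega|$, gives

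$$h\le D+\frac{12D/\varepsilon}{\log(5/4)}\le\frac{39D}{\varepsilon}<M.\tag{5}$$

*Choosing a child.* Suppose that $\Phi$ is not a leaf, so that $c<D$. Treat each $s\in S$ separately. If $\Phi$ is a disjunction, one child is true on at least half of the inputs given by $X_s$; restrict $X_s$ to those. If $\Phi$ is a conjunction, one child is false on at least half of the inputs given by $Y_s$; restrict $Y_s$. Lemma 2 now applies. It yields a pair $(J,u)$ and a set $X'$, which replaces $X_s$.

Each $s$ has thus chosen a triple (child, $J$, $u$). The numbers $\frac13R^{-|J|}$, summed over all possible triples, total at most $\frac23\sum_{k\ge0}3^{-k}=1$. So some triple was chosen by at least a fraction $\frac13R^{-|J|}$ of $S$. Keep only these elements, and move to that child. The first inequality in (3) already holds for $c+1$ and $q'=q+|J|$. Therefore (4) holds for $q'$.

*Settling the rows.* Take the rows $i\in J$ one at a time. Write $\Omega=\Omega'\times C$, where $C$ is the set of admissible contents of column $h$, and $\Omega'$ concerns the higher columns. At most $K/4$ rows are settled. Hence each value of bit $i$ occurs in at most a fraction $(K/2)/(3K/4)=2/3$ of $C$.

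Call $s'\in\Omega'$ *split* if it has extensions in $S$ with both values of the entry $(i,h)$. Let $\rho$ be the density of $S$ in $\Omega$. Let $\rho_1$ be the density in $\Omega'$ of the split elements, and $\rho_0$ that of the other elements having an extension in $S$. Then $\rho\le\rho_1+\frac23\rho_0$, and there are two cases.

- $\rho_1<\rho/6$. Then $\rho_0>\frac54\rho$. Replace $S$ by its projection on $\Omega'$, giving each element the two sides of one of its extensions. Increase $h$ by one, and try the same row again.

- $\rho_1\ge\rho/6$. Replace $S$ by the set of split elements. Give each of them the true side of an extension with entry 0 at $(i,h)$, and the false side of an extension with entry 1. Put $\tau_i=h$ and increase $h$ by one. Now partition $\Omega'$ according to the contents of row $i$. In some class the density of $S$ is at least $\rho_1$. Restrict to that class, which defines $\sigma_{ij}$ for $j>\tau_i$, and declare $i$ settled.

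At every moment of this process the density of $S$ is at least $3^{-(c+1)}(6R)^{-q'}(5/4)^{h-q'}$. Thus (5) continues to hold, the columns never run out, and all the rows of $J$ are eventually settled.

Sides have been paired anew, but none has been altered. In particular, each surviving $Y_s$ still satisfies item 3 of lemma 2 for $(J,u)$. Restrict it to the tables with $T(i,u_i)=\tau_i$ for all $i\in J$; this keeps a fraction at least $R^{-|J|}$. We have reached a position satisfying (3) for $c+1$.

*The leaf.* The walk ends at a leaf, which cannot be a constant because $X_s$ and $Y_s$ are nonempty. Let it be $x_{itj}$, and take any $s\in S$. By (T), $a^s_{ij}=1$ and $z_i=t$ for all $z\in X_s$. Since $X_s$ is spread outside $I$, we must have $i\in I$ and $t=u_i$. Moreover $j\ne\tau_i$, because $a^s_{i\tau_i}=0$.

Take $T\in Y_s$, so that $T(i,t)=\tau_i$ and $b^s_{i\tau_i}=1$. If $j<\tau_i$, then $y(b^s,T)_{itj}=1$ by definition. If $j>\tau_i$, this bit is $b^s_{ij}=\sigma_{ij}=a^s_{ij}=1$. Both cases contradict (F). □

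**Proof of theorem 1** Given $N$, take the largest $D$ with $K2^M\le N$, so that $D=\Theta(\log N)$. Formula (2) has length $n=2KmM+2=O(D^{4+\varepsilon})$. Put $x_{itj}=1-p_{itj}$. The consequent of (2) has value $\max(0,(\theta-F(x))/N)$. Hence $U(A)$ is 1 where $F(x)<\theta$, and $1-1/N$ elsewhere.

Comparison and iterated addition of binary numbers have Boolean circuits of logarithmic depth [Wegener 87]. The same holds for the maximum, which can be selected after making all pairwise comparisons in parallel. So the condition $F(x)<\theta$ has a classical formula $L$ of depth $O(\log n)$. This proves 1.

Take a monotone formula of length $k$ for the cut of $A$ at $1-1/N$. Exchanging $\&$ with $\oplus$ and 0 with 1, and writing $x_{itj}$ for $p_{itj}$, gives a monotone formula for $F(x)\ge\theta$. A monotone formula of length $k$ has a monotone equivalent of depth $O(\log k)$ [Wegener 83]. By lemma 3, $k\ge2^{\Omega(D)}=N^{\Omega(1)}$. □

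We turn to the upper bound. We use the theorem of [Karchmer and Wigderson 90], by which the least depth of a monotone formula for a nonconstant monotone function equals the number of bits needed in the following game. Alice holds a valuation $x$ where the function is true, Bob holds a valuation $y$ where it is false, and they must agree on an atom true in $x$ and false in $y$.

An *expression* is a binary tree with inner nodes $\min$, $\max$ and $+$, whose leaves are integers or terms $Np$ with $p$ an atom. The next lemma follows the balancing method of [Brent 74].

**Lemma 4** *If $A$ is positive, of length $n$ and scale $N$, then $N\cdot U(A)$ is computed by an expression of depth $O(\log 2n)$ all of whose nodes take values in $[-2N,2N]$.*

**Proof** Multiply all truth values by $N$. A *context* is a formula with one hole. At a fixed valuation it defines a map on $[0,N]$ of the form

$$f(w)=\min(f_1,\max(f_0,w+s)),\qquad 0\le f_0\le f_1\le N.$$

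Indeed, the empty context has shift $s=0$. Combining the hole with a value $B$ by $\&$, $\oplus$, $\otimes$ or ⅋ gives shift $0$, $0$, $B-N$ or $B$. A composite of two such maps has the same form, with the sum of the shifts.

The map is unchanged if we take $f_0=f(0)$ and $f_1=f(N)$, and truncate $s$ to $[-N,N]$. Represent a context by this triple. Applying a context, composing two contexts, and forming the triple of a single connective are then done by expressions of constant depth, with values in $[-2N,2N]$.

A formula of length $k\ge2$ is a context applied to a subformula, both of length at most $2k/3$. A context of length $k\ge1$ can be split at a node on the path to its hole. This gives two contexts of length at most $k/2$, and one connective whose other argument is a formula of length at most $k$. So at most two decompositions reduce all lengths by a factor $2/3$, at constant cost in depth. □

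**Lemma 5** *Alice holds $\alpha_1,\dots,\alpha_k\in[0,Q]$ and Bob holds $\beta_1,\dots,\beta_k\in[0,Q]$. They know that $\sum_i(\alpha_i-\beta_i)\ge\Gamma$, where $0<\Gamma\le Q$. With $O(\log(2kQ/\Gamma))$ bits they can find $i$ such that $\alpha_i-\beta_i\ge\Gamma/(2k)$.*

**Proof** Put $\eta=\Gamma/(4k)$, $\alpha_i'=\lfloor\alpha_i/\eta\rfloor$ and $\beta_i'=\lceil\beta_i/\eta\rceil+2$. Then $\sum\alpha_i'>\sum\beta_i'$. Alice announces her sum. The players write their integers in unary, in $k$ blocks of $O(kQ/\Gamma)$ bits, and play the game for the function "there are at least $\sum\alpha_i'$ ones". Threshold functions have monotone formulae of logarithmic depth [Ajtai, Komlós and Szemerédi 83], so this is within the stated cost. The position found lies in a block with $\alpha_i'>\beta_i'$, which gives $\alpha_i-\beta_i>2\eta$. □

Using lemma 5 at every sum would cost $O(\log N)$ bits per level. Instead, the players will descend looking at a few digits only, and check longer windows of digits at longer intervals. A similar schedule of checks is used against noise in [Schulman 92]. Here a failed check reveals a larger difference between the players' numbers, and we count this as progress.

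Let $E_v$ be the function computed at node $v$ of an expression. Prolong each leaf by an infinite chain of nodes computing the same function. Given $x$, $y$ and a starting node $v_0$, we define *active* nodes $v$, with numbers $a_v\le E_v(x)$ and $b_v\ge E_v(y)$:

- The node $v_0$ is active, with $a_{v_0}=E_{v_0}(x)$ and $b_{v_0}=E_{v_0}(y)$.
- Both children $u,u'$ of an active sum $v$ are active. We put $a_u=E_u(x)$, $b_u=E_u(y)$, $a_{u'}=a_v-a_u$ and $b_{u'}=b_v-b_u$.
- Any other active node $v$ has one active child, which inherits $a_v$ and $b_v$. At a maximum it is the first child $u$ with $E_u(x)\ge a_v$. At a minimum it is the first with $E_u(y)\le b_v$. On a chain it is the only child.

Given an active $v$, Alice knows $a_v$, Bob knows $b_v$, and one bit identifies the active children. Put $d_v=a_v-b_v$. Then $d_v$ is the sum of $d_u$ over the active children $u$, and $d_v>0$ implies $E_v(x)>E_v(y)$. Let $\langle w\rangle_Q$ be the representative of the real number $w$ modulo $Q$ in $(-Q/2,Q/2]$.

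**Lemma 6** *Let $\ell\ge1$ and $r$ be powers of two, with $r<1$ allowed, and let $Q=2^{16\ell}r$. Suppose that the players know an active node $v$ with $\langle d_v\rangle_Q\ge r$. With $O(\ell\log2\ell)$ bits they can find an active node $u$, lying $k$ levels below $v$ with $0\le k\le\ell$, such that*

$$\text{(i)}\ \ \langle d_u\rangle_Q\ge2^{\ell-3k}r\qquad\text{or}\qquad\text{(ii)}\ \ |\langle d_u\rangle_Q|\ge2^{-3\ell}Q.$$

**Proof** By induction on $\ell$.

$\ell=1$: With $O(1)$ bits the players estimate $d_u$ modulo $Q$, with error at most $r/8$, for each active child $u$. If an estimate is at distance at least $Q/6$ from 0, that child satisfies (ii). Otherwise each $|\langle d_u\rangle_Q|$ is less than $Q/4$, so these representatives add up to exactly $\langle d_v\rangle_Q$. One of them is at least $r/2$. The child with the largest estimate then has $\langle d_u\rangle_Q\ge r/4$, which is (i).

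$\ell\ge2$: Put $P=2^{4\ell}r$. To *inspect* a node $u$, the players spend $O(\ell)$ bits to obtain an estimate $e\in(-Q/2,Q/2]$ of $d_u$ modulo $Q$, with error at most $P$. Call $u$ *small* if $|e|<2P$, *high* if $e\ge2P$, and *low* if $e\le-2P$. A small node has $|\langle d_u\rangle_Q|\le3P$. A high node satisfies (i), unless the error crosses $Q/2$, in which case it satisfies (ii).

First inspect $v$. If it is not small, then $|\langle d_v\rangle_Q|\ge P$. This representative is positive, so $v$ satisfies (i). From now on assume $r\le\langle d_v\rangle_Q\le3P$.

*Finishing from a low node.* Suppose that a low node $u$ is found within $\ell$ levels below $v$. Let $s_1,\dots,s_g$, with $g\le\ell$, be the active nodes branching off the path from $v$ to $u$. Then $\sum_id_{s_i}=d_v-d_u$, which is congruent modulo $Q$ to a number in $[P,Q/2+4P]\subseteq[P,3Q/4]$.

Among the $2\ell$ multiples of $Q/(2\ell)$ modulo $Q$, each $a_{s_i}$ is at circular distance less than $Q/(4\ell)$ from at most one. Alice announces a multiple $o$ which is that close to none of them. Let $\alpha_i,\beta_i\in[0,Q)$ be the residues of $a_{s_i}-o$ and $b_{s_i}-o$, and put $\Delta_i=\alpha_i-\beta_i$. Then

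$$\Delta_i\equiv d_{s_i}\pmod Q,\qquad|\Delta_i|\le Q-\frac{Q}{4\ell}.$$

The sum of the $\Delta_i$ is either at least $P$ or at most $-Q/4$. The players decide which with $O(\ell)$ bits, by exchanging rounded sums. They then apply lemma 5, with their roles exchanged in the second case. With $O(\ell)$ further bits they obtain $i$ such that $\Delta_i\ge P/(2\ell)$ or $\Delta_i\le-Q/(8\ell)$.

If $|\Delta_i|\ge Q/(8\ell)$, then $|\langle d_{s_i}\rangle_Q|\ge Q/(8\ell)\ge2^{-3\ell}Q$, and $s_i$ satisfies (ii). Otherwise $\langle d_{s_i}\rangle_Q=\Delta_i\ge P/(2\ell)\ge2^\ell r$, and $s_i$ satisfies (i).

*The recursion.* The players make at most two calls with parameter $\ell/2$. Each uses a power of two $r'\in[2^{-\ell}r,2^{\ell/2}r]$ and the modulus $Q'=2^{8\ell}r'$. The ratio $Q/Q'$ is an integer, and $2^{-3\ell/2}Q'\ge2^{11\ell/2}r>3P$. Hence a small node has the same representative modulo $Q'$ as modulo $Q$, and it cannot satisfy alternative (ii) of the call.

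The first call starts from $v$ with $r'=r$, and returns a node $u_1$ lying $k_1\le\ell/2$ levels lower. Inspect $u_1$. If it is high or low, finish as above. If it is small, alternative (i) of the call gives

$$\langle d_{u_1}\rangle_Q\ge r_1,\qquad\text{where } r_1=2^{\ell/2-3k_1}r.$$

The second call starts from $u_1$ with $r'=r_1$, and returns $u_2$, another $k_2\le\ell/2$ levels lower. Inspect $u_2$, and finish as above if it is high or low. If it is small, then

$$\langle d_{u_2}\rangle_Q\ge2^{\ell/2-3k_2}r_1=2^{\ell-3(k_1+k_2)}r,$$

which is (i). The cost satisfies $c(\ell)\le2c(\ell/2)+O(\ell)$, so it is $O(\ell\log2\ell)$. □

**Proof of theorem 2** Constant cuts need no argument. In the game for any other cut we have $U(A)(x)>U(A)(y)$.

1. Take the expression of lemma 4, of depth $H=O(\log2n)$. Let $\ell$ be the least power of two with $2^{\ell/2}\ge4N(\ell+1)$, so that $\ell=\Theta(\log N)$. The players maintain a node $v_0$ with $E_{v_0}(x)>E_{v_0}(y)$, starting at the root.

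   In each phase they define the active nodes afresh from $v_0$. Within $\ell$ levels below $v_0$ we have $|a_u|,|b_u|\le2N(\ell+1)$, and so $|d_u|\le2^{\ell/2}$. Thus $\langle d_u\rangle_Q=d_u$ for $Q=2^{16\ell}$. As $d_{v_0}$ is a positive integer, lemma 6 applies with $r=1$, and alternative (ii) is impossible. The node found satisfies $2^{\ell/2}\ge d_u\ge2^{\ell-3k}>0$. Hence $k\ge\ell/6$, and $u$ can serve as the next $v_0$.

   After at most $\lceil6H/\ell\rceil$ phases the players are at a leaf or on its chain. This leaf is a term $Np$ with $p$ true in $x$ and false in $y$. The total cost is $O((H+\ell)\log2\ell)=O(\log(nN)\log\log N)$.

2. The players descend in $A$ itself, keeping a subformula whose value is larger at $x$ than at $y$. At $\oplus$, Alice names an argument of maximal value at $x$. At $\&$, Bob names one of minimal value at $y$. The value at $\otimes$ or ⅋ is a nondecreasing function of the sum of the arguments, so there lemma 5 applies with $Q=1$ and $\Gamma=1/N$. Each of the $d$ levels costs $O(\log(nN))$ bits.

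In both cases the bound on $\mathrm{pos}(A)$ follows from (1), since $U(A)$ takes at most $N+1$ values. □

**Proof of theorem 3** Cuts commute with minimum and maximum. So if $*$ is the minimum, it suffices to replace each constant by 0 or 1.

Otherwise we use the representation theorem for continuous T-norms [Klement, Mesiar and Pap 00]. It gives an interval $[e,e']$, with $e<e'$ and closed under $*$, and a continuous strictly decreasing $g:[e,e']\to[0,\infty]$ such that $g(e')=0$ and $g(a*b)=\min(g(e),g(a)+g(b))$. Choose $\eta>0$ with $\eta K2^M<g(e)$, and put $c_j=g^{-1}(2^j\eta)$. The formula

$$B=\mathop{\ast}_{i\in[K]}\ \mathop{\&}_{t\in[m]}\ \mathop{\ast}_{j<M}\big((c_j\oplus p_{itj})\,\&\,e'\big)$$

has length $3KmM$ and satisfies $g(U(B))=\eta F(x)$. Its cut at $g^{-1}(\eta\theta)$ is the condition $F(x)<\theta$, which was treated in the proof of theorem 1. □

**Proof of theorem 4** All values lie in a finite set, so infima and suprema are attained. Hence quantifiers commute with nondecreasing operations and with cuts. Rename the bound variables apart and move all quantifiers to the front. A cut of the resulting formula is defined by the same prefix, followed by the cut of its quantifier-free part. Apply theorem 2 to that part, with atomic formulae in place of atoms, and assemble the at most $N$ cuts as in (1).

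For the lower bound, replace the atoms of (2) by $R_{itj}(c)$, with distinct unary predicates and an individual constant $c$. Consider one-element domains, with any other predicates made true. There the quantifiers of a monotone formula can be deleted. This leaves a monotone propositional formula for the same cut, of no greater length, and theorem 1 applies. □
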